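# Who Needs a Negative Direction? The Exact Gradient-Flow Threshold of the Spiked Matrix-Tensor Model at Low Tensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked matrix-tensor model of order $p$, gradient flow is predicted to amplify a small overlap with the signal exactly when the matrix noise $\Delta_2$ is below a value $\Delta_2^{\rm GF}$. At that value the minima attracting the flow acquire a negative direction. We prove that such a direction is not needed. As the tensor noise $\Delta_p$ tends to zero, the threshold is $\sqrt{(p-1)\Delta_p}\sim(p-1)\Delta_2^{\rm GF}$. Below it the overlap grows at least as a power of time, and above it the overlap decays. From a uniformly random start, when the tensor alone is too weak by a large constant factor, the same threshold separates recovery times polynomial in that factor from exponential ones. The gain $p-1$ comes from the aging part of the response, which we compute without any ansatz.

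## 1 Introduction

Descent methods often find good minima of losses that also have exponentially many bad ones. A common explanation is spectral: the flow approaches the most attractive bad minima, and escapes when their Hessian has an unstable direction towards the signal. Sarao Mannelli, Biroli, Cammarota, Krzakala and Zdeborová [1], building on [2], turned this picture into a formula for the spiked matrix-tensor model. They derived it by physics arguments and left it as a conjecture.

The published rigorous results concern neighbouring problems. The dynamical equations of [3, 4] were proved for Langevin dynamics in [5]. Recovery is understood for a matrix alone [6, 7] and for a tensor alone [8]. Sellke [9] proved that low-temperature Langevin dynamics reaches the threshold energy of the pure $p$-spin model, and left open the same question for gradient flow. Here we determine the threshold of the joint model at low tensor noise, and find that it differs from the prediction.

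**The Spiked Matrix-Tensor Model.** Fix $p\ge3$ and put $k=p-1$. Let $\sigma^*$ be uniform on the unit sphere of $\mathbb R^N$. Let $H_j(\sigma)=(jN)^{-1/2}\langle G_j,\sigma^{\otimes j}\rangle$, where the tensors $G_2,G_p$ have independent standard Gaussian entries. We use the isotropic form of the loss, as in the Kac-Rice computation of [1]:
$$-\mathcal L(\sigma)=Q(\langle\sigma,\sigma^*\rangle)+\frac{H_p(\sigma)}{\sqrt{\Delta_p}}+\frac{H_2(\sigma)}{\sqrt{\Delta_2}},\qquad Q(q)=\frac{q^p}{p\Delta_p}+\frac{q^2}{2\Delta_2}.$$
Set
$$\varepsilon=\sqrt{\Delta_p},\qquad \kappa=\varepsilon/\Delta_2,\qquad \alpha=\sqrt{\varepsilon\kappa},\qquad m_*=\varepsilon^{1/(p-2)}.$$
We measure time in units of $\varepsilon$, the relaxation time of the tensor noise. Gradient flow $\sigma(t)$ is then spherical gradient ascent on
$$F_N=H_p+\alpha H_2+V(\langle\sigma,\sigma^*\rangle),\qquad V=\varepsilon Q,\qquad f(m):=V'(m)=m\big(\kappa+(m/m_*)^{k-1}\big).$$
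Thus $m_*$ is the overlap at which the tensor signal takes over, as in [8]. The question is whether the matrix can carry a smaller overlap up to $m_*$.

Write $m_N(t)=\langle\sigma(t),\sigma^*\rangle$. The initial point is always independent of the noise. For a fixed initial overlap $m_0$, the quantities $m_N(t)$ and $\langle\sigma(t),\sigma(s)\rangle$ have limits $m(t)$ and $C(t,s)$ as $N\to\infty$ (Lemma 4). We say that the flow *recovers* if, with probability tending to one, it converges to a global minimiser of $\mathcal L$. At small $\Delta_p$ that minimiser has squared overlap $1-O(\Delta_p)$ (Lemma 7).

The prediction of [1] is that a small overlap grows if and only if $Q''(0)^2>Q''(1)$, that is,
$$\Delta_2<\Delta_2^{\rm GF}=\frac{-\Delta_p+\sqrt{\Delta_p^2+4k\Delta_p}}{2k}.\tag{1}$$
As $\Delta_p\to0$ this reads $\kappa>\sqrt k$.

**Main Contributions.** We prove that in this limit the threshold is
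$$\kappa_c=1/\sqrt k,\qquad\text{that is,}\qquad \Delta_2=\sqrt{(p-1)\Delta_p}\sim(p-1)\,\Delta_2^{\rm GF}.$$
The first result uses the protocol by which (1) was derived: fixed noise levels, a small initial overlap, and $N\to\infty$ first.

**Theorem 1.** *Fix $p\ge3$ and $\kappa>0$, $\kappa\ne\kappa_c$. There are $c,K,\Delta_0>0$ such that the following holds for all $\Delta_p\le\Delta_0$ and $m_0\in(0,1)$.*

*(i) Let $\kappa>\kappa_c$. Either the flow recovers, or*
$$K^{-1}m_0\min(t,\Delta_p^{-1})^c\le m(t)\le Km_*\qquad\text{for all }t\ge0.$$
*If $m_0\ge\Delta_p^{c/2}m_*$, the flow recovers, and $m$ passes $1/2$ before time $K(m_*/m_0)^{1/c}+K\log(1/\Delta_p)$.*

*(ii) Let $\kappa<\kappa_c$ and $m_0\le cm_*$. Then*
$$m(t)\le Km_0(1+t)^{-c}\qquad\text{for all }t\le c\,(\Delta_p^{1/4}+m_0^2)^{-9/4}.$$

For $m_0=\Delta_p^\eta m_*$ with small $\eta>0$, the recovery time in (i) lies well inside the horizon of (ii). The same start and time budget therefore give opposite outcomes on the two sides of $\kappa_c$. For $m_0\le\Delta_p^{1/8}$, the horizon is of order $\Delta_p^{-1/16}$ in the time unit of [1], so it diverges there too.

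The second result needs no warm start. We scale the noise so that $m_*=M/\sqrt N$. A random point then falls short of $m_*$ by a factor $M$.

**Theorem 2.** *Fix $p\ge3$ and $\kappa>0$. Let $\Delta_p=(M^2/N)^{p-2}$ and let $\sigma(0)$ be uniform. Let $\mathcal T$ be the first time at which $m_N^p\ge2^{-p}$. Take $N\to\infty$ and then $M\to\infty$.*

*(i) If $\kappa>\kappa_c$, there is $K$ with the following property. With probability $1-o(1)$ for even $p$, and at least $1/2-o(1)$ for odd $p$, we have $\mathcal T\le M^K$ and the flow converges to a global minimiser.*

*(ii) If $\kappa<\kappa_c$, then $\mathcal T>\exp M$ with probability $1-o(1)$.*

The third result is one-sided but holds at every noise level. Let
$$r(t)=\frac{C(t,0)-m_0m(t)}{1-m_0^2}\in(0,1]$$
be the memory of the uninformative part of the initial point.

**Theorem 3.** *Let $\Delta_2,\Delta_p>0$ and $\gamma\in(0,1)$ satisfy $\theta:=\gamma\,Q''(0)/\sqrt{Q'(1)}-1>0$. Until $m$ first exceeds $\sqrt{1-\gamma^2}$,*
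$$m(t)\ge\gamma^{1+\theta}\,m_0\,r(t)^{-\theta}.$$

Such a $\gamma$ exists when (1) holds with $k$ replaced by $1$. This is the threshold of the maximum-likelihood message passing algorithm of [2], and it strictly exceeds $\Delta_2^{\rm GF}$ for every $p$ and $\Delta_p$. Between the two thresholds, a flow that forgets its initial point, as the aging ansatz of [1] assumes, reaches a macroscopic overlap from every $m_0>0$.

Our sharp results are asymptotic in $\Delta_p$. They correct (1) as a criterion for growth of the overlap. They do not dispute the statement in [1] that a uniform start stays uncorrelated for bounded times at fixed noise. The long-time behaviour of that case is not settled here. In particular, we do not prove $r(t)\to0$ at fixed $\Delta_p$, a property that is debated for mixed models [10–12].

Below, $c$ and $K$ denote positive constants that may change from line to line.

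## 2 Probing the Landscape by a Tree Expansion

We describe the part of the landscape that the flow can reach by a deterministic function on a Hilbert space. Tree bases for iterative algorithms appear in [13]. The bound $H\le E$ below is the counterpart of the algorithmic threshold of [14–16]. What we need is the structure of the points that nearly attain it.

Let $\mathcal H$ be a real Hilbert space with the following orthonormal basis: the finite planar rooted trees whose internal vertices have $1$ or $k$ children and whose leaves are labelled $\mathsf e$ or $\mathsf v$. The one-vertex trees $\mathsf e$ and $\mathsf v$ stand for the random start and the signal. Attaching a new root defines isometries $A:\mathcal H^{\otimes k}\to\mathcal H$ and $B:\mathcal H\to\mathcal H$. Their ranges are orthogonal to each other and to $\mathsf e,\mathsf v$. Let $P_d$ project on the trees of height at most $d$, with $P_{-1}=0$.

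A *point* is a unit vector $x$ with nonnegative coordinates and $P_0x\ne0$. Define
$$H(x)=\langle x,Ax^{\otimes k}\rangle,\qquad \beta(q)=\sqrt{kq^{k-1}},\qquad E=\int_0^1\beta=\frac{2\sqrt k}{p}\le1.$$
Write $D(x)=E-H(x)$ and $q_d=\|P_dx\|^2$. The next three lemmas are proved in Appendix A.

**Lemma 1.** *Every point satisfies $2D(x)\ge Eq_0^{p/2}$. Along a sequence with $D(x)\to0$, we have $\sup_{d\ge0}(q_d-q_{d-1})\to0$, hence $x\to0$ weakly, and*
$$\sup_d\big|\langle x,A(P_dx)^{\otimes k}\rangle-Eq_d^{p/2}\big|\to0.$$

Two nearly optimal points are almost parallel up to some height and almost orthogonal above it.

**Lemma 2.** *Let $x,y$ be sequences of points with $D(x)\to0$, and put $C=\langle x,y\rangle$. Suppose $D(y)\to0$ or $C\to0$. Then there are positive numbers $\ell\in[C^2,1]$ with*
$$\sup_d\big|\langle P_dx,y\rangle-C\min(q_d/\ell,1)\big|\to0.$$

**Lemma 3.** *Let $\Pi$ be an orthogonal projection of rank at most $n$, viewed as an element of $\mathcal H^{\otimes2}$. Every point satisfies*
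$$\big\langle x,A(x^{\otimes(k-2)}\otimes\Pi)\big\rangle\le\frac2{\sqrt k}+K\sqrt{n\,D(x)^{2/3}}.$$

## 3 Probing the Gradient-Flow Dynamics

### 3.1 Closed Equations

Put $\Psi(x)=Ax^{\otimes k}+\alpha Bx$ and $F(x)=\langle x,\Psi(x)\rangle+V(\langle x,\mathsf v\rangle)$. Consider the flow on the unit sphere of $\mathcal H$ given by
$$\dot x=\nabla F(x)-\mu x,\qquad \mu=\langle x,\nabla F(x)\rangle,\qquad x_0=\sqrt{1-m_0^2}\,\mathsf e+m_0\mathsf v.$$
The map $\nabla F$ preserves nonnegativity of coordinates. Picard iteration for $x_t\exp\int_0^t\mu$ shows that the flow does too. In particular $\mu\ge0$. We call the case $\alpha=0$, $V=0$, $m_0=0$ the *pure flow*.

Set $m(t)=\langle x_t,\mathsf v\rangle$, $C(t,s)=\langle x_t,x_s\rangle$ and $\xi'(q)=q^k+\alpha^2q$. Define the response $R$ by $R(s,s)=1$ and
$$\partial_tR(t,s)=-\mu(t)R(t,s)+\int_s^t\Sigma(t,u)R(u,s)\,du,\qquad \Sigma(t,s)=\xi''(C(t,s))R(t,s).$$
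We write $(Rh)(t)=\int_0^tR(t,s)h(s)\,ds$, and likewise for $\Sigma$.

**Lemma 4.** *The response is positive and $r(t)=R(t,0)$. Moreover*
$$x_t=r(t)x_0+\int_0^tR(t,s)\big[\Psi(x_s)+f(m(s))\mathsf v\big]ds,\qquad \dot m=-\mu m+\Sigma m+f(m).\tag{2}$$
*The inner products among $\sigma^*$ and the $\sigma(t)$ converge in probability to those among $\mathsf v$ and the $x_t$, uniformly on bounded time intervals. The same statements hold when $\alpha=0$ and $f(m(t))$ is replaced by a prescribed continuous field $\phi(t)\ge0$.*

The proof is in Appendix B. By (2), $m\ge m_0r$, so $\|P_0x_t\|\ge r(t)$. Hence $x_t$ is a point, and Lemma 1 gives
$$r(t)^p\le2D(x_t)/E.\tag{3}$$

### 3.2 The Aging Response

A constant overlap is damped at the rate
$$\Gamma(t)=\mu(t)-\int_0^t\Sigma(t,s)\,ds.$$
The argument of [1] inserts an exponentially growing overlap into (2). This suppresses the distant past, and at small $\Delta_p$ it leaves the rate $2\sqrt k-\sqrt k$. A power law does not suppress the distant past. In the Cugliandolo–Kurchan solution [4], the past lowers the rate by a further $(k-1)/\sqrt k$, which leaves $1/\sqrt k$. We now prove this, in a form that tolerates the matrix noise and the signal.

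Fix $\kappa$ and $U>0$; constants may depend on both. For $\delta\in(0,1]$, call a time $t$ *$\delta$-admissible* if
$$\sqrt\varepsilon\le\delta\qquad\text{and}\qquad m(s)\le\min(Um_*,\sqrt\delta)\ \text{ for all }s\le t.$$
For the pure flow, every time counts as admissible for every $\delta$. At admissible times,
$$\alpha\le K\delta,\qquad f(m)\le K\sqrt\delta,\qquad 0\le F-H\le K\delta,\qquad 0\le\mu-pH\le K\delta.\tag{4}$$

**Lemma 5.** *If $t\ge1$ is $\delta$-admissible, then*
$$D(x_t)\le K(t^{-9/20}+\delta),\qquad L(t):=\int_0^t\|\dot x_s\|\,ds\le K\sqrt{t\,(t^{-9/20}+\delta)}.$$

This is also proved in Appendix B.

**Proposition 6.** *For each $\eta>0$ there are $t_0,\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $t\ge t_0$ is $\delta$-admissible, then $\Gamma(t)\le\kappa_c+\eta$. If also $t\le\delta^{-9/4}$, then $\Gamma(t)\ge\kappa_c-\eta$.*

*Proof.* Take any sequence of flows and admissible times with $\delta\to0$ and $t\to\infty$. Put
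$$I_j=\int_0^tR(t,s)C(t,s)^{k-j}\,ds,\qquad j=0,1,2.$$
By (2), (4) and Lemma 5, $I_0=H(x_t)\to E$ and $\mu(t)\to2\sqrt k$. Also
$$\Gamma(t)=\mu(t)-kI_1-\alpha^2\int_0^tR(t,s)\,ds.\tag{5}$$

*Step 1: Lemma 2 applies to $(x_t,x_s)$, uniformly in $s\le t$.* It suffices to check sequences $s$ that diverge and sequences that converge. In the first case $D(x_s)\to0$ by Lemma 5. In the second case, (4) and Grönwall's inequality show that $x_s$ converges in norm to a point of the pure flow. Since $x_t\to0$ weakly, $C(t,s)\to0$. The error in Lemma 2 is continuous in $(s,\ell)$, so we may choose $\ell=\ell(s)$ measurably.

*Step 2: a lower bound on $I_1$.* We claim that $\liminf I_1\ge(2k-1)/k^{3/2}$. We may pass to a subsequence on which $I_1$ is bounded. Let $w$ be the image of the measure $R(t,s)C(t,s)^k\,ds$ under $s\mapsto\ell(s)$. By (2),
$$\langle x_t,A(P_dx_t)^{\otimes k}\rangle=\int_0^tR(t,s)\langle P_dx_t,x_s\rangle^k\,ds.$$
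Both quantities compared in Lemma 2 lie in $[0,C(t,s)]$. Replacing one by the other therefore changes this integral by at most $kI_1\cdot o(1)$. Given $q\in(0,1]$, use Lemma 1 to choose $d$ with $q_d\to q$. It follows that every weak limit $\bar w$ of $w$ satisfies
$$\int\min(q/\ell,1)^k\,\bar w(d\ell)=Eq^{p/2}.$$
Applying $1-\frac qk\frac d{dq}$, with right derivatives, gives $\bar w([0,q])=E\frac{k-1}{2k}q^{p/2}$ for $q<1$. The total mass is $E$, so
$$\bar w=\frac1{\sqrt k}\Big(\text{unit mass at }1+\frac{k-1}2\,\ell^{(k-1)/2}\,d\ell\Big).$$
In particular,
$$\int\ell^{-1/2}\,d\bar w=\frac{2k-1}{k^{3/2}},\qquad \int\ell^{-1}\,d\bar w=\frac2{\sqrt k}.\tag{6}$$
Since $\ell(s)\ge C(t,s)^2$, we have $I_j\ge\int\ell^{-j/2}\,dw$. The claim follows by lower semicontinuity. By (5), $\limsup\Gamma\le1/\sqrt k$.

*Step 3: an upper bound on $I_2$.* From now on assume $t\le\delta^{-9/4}$. Lemma 5 gives
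$$L(t)\,D(x_t)^{2/3}\le Kt^{1/2}(t^{-9/20}+\delta)^{7/6}\le K(t^{-1/40}+\delta^{1/24})\to0.$$
Fix $a\in(0,1)$. The path $(x_s)_{s\le t}$ has an $a$-net $x_{s_1},\dots,x_{s_n}$ with $n\le1+L(t)/a$. Let $\Pi$ project on its span, so that $\|\Pi x_s\|^2\ge1-a^2$ for all $s\le t$. By (2) and Lemma 3,
$$(1-a^2)I_2\le\int_0^tR(t,s)C(t,s)^{k-2}\|\Pi x_s\|^2\,ds\le\frac2{\sqrt k}+o(1).$$
Thus $\limsup I_2\le2/\sqrt k$. In particular $I_1\le I_2$ is bounded, and $w\to\bar w$.

*Step 4: the bounds match.* By (6) and Step 3, both $I_2$ and $\int\ell^{-1}dw$ tend to $2/\sqrt k$. Since $(C^{-1}-\ell^{-1/2})^2\le C^{-2}-\ell^{-1}$, Cauchy–Schwarz gives
$$0\le I_1-\int\ell^{-1/2}dw\le\Big[I_0\Big(I_2-\int\ell^{-1}dw\Big)\Big]^{1/2}\to0.$$
The bound on $\int\ell^{-1}dw$ makes $\ell^{-1/2}$ uniformly integrable. Hence $I_1\to(2k-1)/k^{3/2}$.

It remains to bound the last term of (5). Every $x_s$ has overlap at least $1/2$ with some net point, and
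$$\int_0^tR(t,s)C(s_i,s)^k\,ds=\langle x_t,Ax_{s_i}^{\otimes k}\rangle\le1.$$
That term is therefore at most $2^kn\alpha^2\le K\delta^2\sqrt t\to0$. So $\Gamma\to1/\sqrt k$. ∎

### 3.3 The Threshold from the Dynamics

For $\lambda\ge0$, let $g_\lambda$ solve
$$\dot g_\lambda=(\lambda-\mu)g_\lambda+\Sigma g_\lambda,\qquad g_\lambda(0)=1.$$
Equivalently $g_\lambda=r+\lambda Rg_\lambda$, so $g_0=r$. Positivity of $R$ and $\Sigma$ gives three properties.

- **Comparison.** If $\lambda\le f(m)/m\le\lambda'$ on $[0,t]$, then $m_0g_\lambda(t)\le m(t)\le m_0g_{\lambda'}(t)$.
- **Barriers.** At a running minimum of $g_\lambda$ we have $\dot g_\lambda\ge(\lambda-\Gamma)g_\lambda$. At a running maximum the inequality is reversed.
- **Log-convexity.** Iterate the identity $g_\lambda(t)=\exp\int_0^t(\lambda-\mu)+\int_0^t\exp\big(\int_u^t(\lambda-\mu)\big)(\Sigma g_\lambda)(u)\,du$. This writes $g_\lambda(t)$ as a positive mixture of exponentials in $\lambda$. By Hölder's inequality,
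$$g_\lambda\le r^{1-\lambda/\lambda'}\,g_{\lambda'}^{\lambda/\lambda'}\qquad(0<\lambda<\lambda').\tag{7}$$

*Proof of Theorem 3.* In (2), take the norm of the component orthogonal to $\mathsf v$. While $m^2\le1-\gamma^2$, this gives
$$\gamma\le r(t)+\sqrt{\xi'(1)}\int_0^tR(t,s)\,ds.$$
Put $\lambda=\sqrt{\xi'(1)}/\gamma=\kappa/(1+\theta)$. The inequality reads $\gamma\le r+\lambda R\gamma$, and iterating it gives $g_\lambda\ge\gamma$. By (7), $m\ge m_0g_\kappa\ge m_0\gamma^{1+\theta}r^{-\theta}$. ∎

*Proof of Theorem 1(i).* Choose $U^{k-1}=2(p+3)$ and $\lambda\in(\kappa_c,\kappa)$. Let $t_1\le\infty$ be the first time at which $m\ge Um_*$. All times before $t_1$ are $\delta$-admissible with $\delta=\sqrt\varepsilon+U^2m_*^2\le K\Delta_p^c$. For small $\Delta_p$, Proposition 6 gives $\Gamma<\lambda$ on $[t_0,t_1)$.

Up to time $\min(t_0,t_1)$ we have $g_\lambda\ge\exp(-\int\mu)\ge c_0>0$. By the barrier property, $g_\lambda$ cannot reach $c_0/2$ before $t_1$. Then (7), (3) and Lemma 5 give
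$$m(t)\ge m_0g_\kappa(t)\ge c\,m_0\,r(t)^{1-\kappa/\lambda}\ge K^{-1}m_0\min(t,\Delta_p^{-1})^c\qquad(t<t_1).\tag{8}$$
If $t_1=\infty$, this is the stated alternative. If $m_0\ge\Delta_p^{c/2}m_*$ and $\Delta_p$ is small, (8) forces $t_1\le K(m_*/m_0)^{1/c}$.

Suppose $t_1<\infty$. For $\alpha\le1$ we have $\mu\le p+2+mf(m)$. By (2),
$$\dot m\ge(1-m^2)f(m)-(p+2)m\ge m\qquad\text{whenever }Um_*\le m\le0.7.$$
So $m$ reaches $0.7$ within a further time $\log(1/m_*)$. By Lemma 4, $m_N$ then exceeds $1/2$ with probability tending to one. Lemma 7 in Appendix C gives recovery. ∎

*Proof of Theorem 1(ii).* Choose $\kappa<\kappa'<\lambda<\kappa_c$ and $U^{k-1}=\kappa'-\kappa$. Proposition 6 gives $t_0,\delta_0$ such that $\Gamma>\lambda$ at $\delta$-admissible times in $[t_0,\delta^{-9/4}]$, whenever $\delta\le\delta_0$.

On $[0,t_0]$ we have $g_\lambda\le K_1$ with $K_1\ge1$ independent of $\Delta_p$ and $m_0$, because $\mu\ge0$ and $R(t,s)\le\exp(K(t-s))$ (Appendix B.1). By the barrier property, $g_\lambda\le2K_1$ at all admissible $t\le\delta^{-9/4}$. At those times $m\le m_0g_{\kappa'}\le2K_1m_0$.

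Now take $m_0\le Um_*/(3K_1)$ and $\delta=\sqrt\varepsilon+(3K_1m_0)^2$, which is below $\delta_0$ for small $\Delta_p$. The last bound keeps $m$ strictly inside the admissible range. By continuity, every $t\le\delta^{-9/4}$ is admissible. For these times, (3) and Lemma 5 give $r^p\le K(1+t)^{-4/9}$. Finally (7) gives
$$m\le m_0g_{\kappa'}\le Km_0\,r^{1-\kappa'/\lambda}\le Km_0(1+t)^{-c}.\qquad∎$$

## Appendix A. Nearly Optimal Points

### A.1 A sum of squares

Put $x^d=(P_d-P_{d-1})x$ and $\psi_d=(P_dx)^{\otimes k}-(P_{d-1}x)^{\otimes k}$. The vector $A\psi_d$ is supported on trees of height exactly $d+1$. Hence
$$H(x)=\sum_{d\ge0}\langle x^{d+1},A\psi_d\rangle,\qquad \|\psi_d\|^2=q_d^k-q_{d-1}^k=\int_{q_{d-1}}^{q_d}\beta^2.$$
For $\theta\in[0,1]$, let $\beta_d=\beta(\max(q_d,\theta))$ and $Y_d=x^{d+1}-A\psi_d/\beta_d$. Expanding the squares gives
$$\sum_{d\ge0}\beta_d\|Y_d\|^2=\sum_{d\ge0}\beta_d(q_{d+1}-q_d)+\sum_{d\ge0}\frac{\|\psi_d\|^2}{\beta_d}-2H(x).$$
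Since $\beta$ is increasing, the first sum on the right is at most $E+\theta\beta(\theta)$ and the second is at most $E$. Thus
$$\sum_d\beta_d\|Y_d\|^2\le2D(x)+\theta\beta(\theta).\tag{9}$$
For $\theta=0$, keeping the error of the first Riemann sum gives
$$\sum_{d\ge-1}\int_{q_d}^{q_{d+1}}\big(\beta(q)-\beta(q_d)\big)\,dq\le2D(x).\tag{10}$$

*Proof of Lemma 1.* The term $d=-1$ of (10) is $Eq_0^{p/2}$. As $\beta$ is continuous and strictly increasing, (10) also forces $\sup_d(q_d-q_{d-1})\to0$ when $D\to0$. Then $P_dx\to0$ for each fixed $d$, which gives weak convergence.

With $\theta=0$,
$$\langle x,A(P_dx)^{\otimes k}\rangle=\sum_{j\le d}\frac{\|\psi_j\|^2}{\beta_j}+\sum_{j\le d}\langle Y_j,A\psi_j\rangle.$$
The first sum differs from $\int_0^{q_d}\beta=Eq_d^{p/2}$ by at most $\sup_j(\beta(q_j)-\beta(q_{j-1}))\to0$. The second is at most $\sqrt{2DE}$ in absolute value, by (9) and Cauchy–Schwarz. ∎

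### A.2 Proof of Lemma 2

Put $C_d=\langle P_dx,y\rangle$. This sequence increases to $C$. By Lemma 1, $C_0$ and all its increments tend to zero uniformly. If $C\to0$, take $\ell=1$. Passing to subsequences, we may otherwise assume that $C$ has a positive limit and $D(y)\to0$.

Take $\theta=0$. By (9), $\|\sum_d\beta_dx^{d+1}-Ax^{\otimes k}\|^2\le2\sqrt k\,D(x)$, and likewise for $y$. Let $\rho_d=\|P_dx\|\|P_dy\|\ge C_d$. Taking the inner product of the two approximations gives
$$\sum_{d\ge0}k\rho_d^{k-1}(C_{d+1}-C_d)=C^k+o(1).$$
The same sum with $C_d$ in place of $\rho_d$ is a Riemann sum and also equals $C^k+o(1)$. So, for some positive $\eta\to0$,
$$\sum_{d\ge0}(\rho_d^{k-1}-C_d^{k-1})(C_{d+1}-C_d)\le\eta^2.$$
The indices with $C_{d+1}>C-\eta$ carry increments of total size at least $\eta$. One of them, say $j$, therefore has $\rho_j^{k-1}-C_j^{k-1}\le\eta$. Both $C_j$ and $\rho_j$ are then $C+o(1)$. Hence $q_j\ge\rho_j^2\ge C^2-o(1)$, and
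$$\Big\|P_jy-\frac{C_j}{q_j}P_jx\Big\|^2=\frac{\rho_j^2-C_j^2}{q_j}\to0.$$
It follows that $C_d=Cq_d/q_j+o(1)$ uniformly for $d\le j$, and $C_d=C+o(1)$ uniformly for $d\ge j$. Take $\ell=\max(q_j,C^2)$. ∎

### A.3 Proof of Lemma 3

Let $D=D(x)\in(0,1]$ and $\theta=D^{2/3}$. Since $p\ge3$, the right side of (9) is at most $(2+\sqrt k)D$. Put $S=x^{\otimes(k-2)}\otimes\Pi$ and $S_d=(P_d^{\otimes k}-P_{d-1}^{\otimes k})S$. Then
$$\langle x,AS\rangle=\sum_d\frac{\langle\psi_d,S\rangle}{\beta_d}+\sum_d\langle Y_d,AS_d\rangle.$$

The partial sums of $\langle\psi_d,S\rangle$ equal $q_d^{k-2}\|\Pi P_dx\|^2\le q_d^{k-1}$. The weights $1/\beta_d$ are positive and nonincreasing. Summation by parts therefore bounds the first sum by
$$\sum_d\frac{q_d^{k-1}-q_{d-1}^{k-1}}{\beta_d}\le\int_0^1\frac{(k-1)q^{k-2}}{\beta(q)}\,dq=\frac2{\sqrt k}.$$

For the second sum, let $\tau_d=\|P_d^{\otimes k}S\|^2/n\le q_d^{k-2}\le1$. Then $\beta_d\ge\sqrt{\theta\tau_d}$, so
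$$\sum_d\frac{\|S_d\|^2}{\beta_d}\le\frac n{\sqrt\theta}\sum_{d:\,\tau_d>0}\frac{\tau_d-\tau_{d-1}}{\sqrt{\tau_d}}\le\frac{2n}{\sqrt\theta}.$$
By (9) and Cauchy–Schwarz, the second sum is at most $K\sqrt{nD^{2/3}}$. ∎

## Appendix B. The Dynamical Equations

### B.1 Proof of Lemma 4

**The response.** The function $\tilde R(t,s)=R(t,s)\exp\int_s^t\mu$ solves
$$\partial_t\tilde R(t,s)=\int_s^t\xi''(C(t,u))\,\tilde R(t,u)\tilde R(u,s)\,du.$$
This equation was studied in [17]. Its Picard iterates are positive and increase with the coefficient $\xi''(C)\ge0$. For a constant coefficient $b^2$, the solution is $\frac1{2\pi}\int_{-2}^2\exp(by(t-s))\sqrt{4-y^2}\,dy$. Hence $R$ exists globally and $0<R(t,s)\le\exp(2\sqrt{\xi''(1)}(t-s))$. If $\xi''(C)\ge b^2$ on $[s,t]^2$, the same comparison gives
$$R(t,s)\ge c\,(1+b(t-s))^{-3/2}\exp\int_s^t(2b-\mu).\tag{11}$$

**The representation.** Differentiation shows that the solution of $\dot y=-\mu y+\Sigma y+h$ is $y=R(\cdot,0)y(0)+Rh$. Also $\langle\Psi(x),\Psi(y)\rangle=\xi'(\langle x,y\rangle)$, so
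$$\mathrm d\Psi(x)^*\Psi(y)=\xi''(\langle x,y\rangle)\,y,\qquad \mathrm d\Psi(x)^*\mathsf e=\mathrm d\Psi(x)^*\mathsf v=0.\tag{12}$$
Let $\tilde x$ be the right side of the first identity in (2), with $r=R(\cdot,0)$. By (12), $\mathrm d\Psi(x_t)^*\tilde x_t=(\Sigma x)(t)$. Since $\nabla F(x)=\Psi(x)+\mathrm d\Psi(x)^*x+f(m)\mathsf v$, the difference $y=x-\tilde x$ solves
$$\dot y=-\mu y+\Sigma y+\mathrm d\Psi(x)^*y,\qquad y(0)=0.$$
So $y=0$. The $\mathsf v$-coordinate gives the equation for $m$. The $\mathsf e$-coordinate identifies $R(t,0)$ with the function $r$ of Section 1.

**The limit $N\to\infty$.** We reduce to message passing, following the strategy of [18]. Put $W=H_p+\alpha H_2$. Let $\mathcal B$ be the event that $H_p$, $H_2$ and their derivatives up to order four have operator norm at most $K$ on the ball of radius $2$. A Gaussian tensor of fixed order has injective norm $O(\sqrt N)$ by the usual net argument, so $\mathbb P(\mathcal B)\to1$.

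By isotropy we may take $\sigma^*=N^{-1/2}(1,\dots,1)$. Up to an error $o(1)$, we may replace the random initial direction by $z^0\sim\mathcal N(0,I/N)$. We use the affine case of state evolution [15, Proposition 3.1], which says the following. For fixed real coefficients, define recursively
$$\sigma^n=a_nz^0+b_n\sigma^*+\sum_{j<n}R_{nj}z^{j+1},\qquad z^{n+1}=\nabla W(\sigma^n)-\sum_{j<n}\xi''(C_{nj})R_{nj}\sigma^j,\tag{13}$$
where $C_{nj}$ is the limit of $\langle\sigma^n,\sigma^j\rangle$. Then all inner products converge in probability. Moreover $\langle z^{n+1},z^{j+1}\rangle\to\xi'(C_{nj})$, and $z^{n+1}$ is asymptotically orthogonal to $z^0$ and $\sigma^*$.

Run the Euler scheme with step $h$ for the flow in $\mathcal H$. Let $\mu_n,f_n$ be its multipliers and fields. By (12), its iterates have the form
$$x^{(n)}=a_n\mathsf e+b_n\mathsf v+\sum_{j<n}R_{nj}\Psi(x^{(j)}).$$
Now run the Euler scheme in $\mathbb R^N$ with these same numbers $\mu_n,f_n$. By induction it has the form (13) with the same coefficients, so its inner products converge to those of the $x^{(n)}$.

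In particular, its own empirical multipliers and fields converge to $\mu_n,f_n$. It is therefore within $o(1)$ of the true Euler scheme for $\sigma$. On $\mathcal B$, both Euler schemes converge to their flows as $h\to0$, uniformly in $N$ on bounded time intervals. The proof for a prescribed field is identical. ∎

### B.2 Proof of Lemma 5

By (4), we can choose $K_0$ so that $\bar D(t)=E+K_0\delta-F(x_t)$ satisfies, at admissible times,
$$D(x_t)\le\bar D(t)\le K,\qquad \bar D'=-\|\dot x\|^2,\qquad \mu\le2\sqrt k-p\bar D+K\delta.$$
For $2\le\tau\le t$, put $y=\tau(\bar D(t-\tau)-\bar D(t))$. We claim that
$$\bar D(t)\le K\big(y+\delta+\tau^{-1}\log\tau\big).\tag{14}$$

This is clear if $y\ge1$. Otherwise Cauchy–Schwarz gives $C\ge1-y/2$ on $[t-\tau,t]^2$. So (11) applies there with $b=\sqrt k(1-y/2)^{(k-1)/2}$, and
$$2b-\mu\ge a:=p\bar D(t)-Ky-K\delta.$$
If $a\le0$, (14) holds. If $a>0$, then
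$$1\ge H(x_t)\ge2^{-k}\int_{t-\tau}^{t-\tau+1}R(t,s)\,ds\ge c\,\tau^{-3/2}\exp(a(\tau-1)).$$
Hence $a\le K\tau^{-1}\log\tau$, and (14) holds again.

Let $Z=\bar D-K(\delta+\tau^{-1}\log\tau)$. Then (14) says that $Z(s)\le\frac{K\tau}{1+K\tau}Z(s-\tau)$ for $\tau\le s\le t$. For large $t$, take $\tau=t^{0.49}$ and iterate $\lfloor t/\tau\rfloor$ times. This gives $Z(t)\le K\exp(-ct^{0.02})$, and hence $\bar D(t)\le K(t^{-9/20}+\delta)$.

The length travelled during $[s,\min(2s,t)]$ is at most $\sqrt{s\bar D(s)}$. Summing over dyadic $s$ gives the bound on $L(t)$. ∎

## Appendix C. Gradient Flow at Finite Size

### C.1 Capture by the global minimum

**Lemma 7.** *Fix $\kappa$ and let $\varepsilon$ be small. On $\mathcal B$, if $m_N^p\ge2^{-p}$ at some time, the flow converges to a global maximiser of $F_N$. Its overlap $m$ satisfies $1-m^2\le K\varepsilon^2$.*

*Proof.* For even $p$ the function $F_N$ is even, so in all cases we may assume $m_N\ge1/2$. In that region,
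$$\dot m_N\ge(1-m_N^2)\,2^{-k}/\varepsilon-K\sqrt{1-m_N^2}.$$
So the flow enters the cap $\{m>0,\ \sqrt{1-m^2}\le K'\varepsilon\}$ and stays there. The cap also contains every critical point with $m\ge1/2$.

On the cap, the spherical Hessian is at most $V''(m)(1-m^2)-mV'(m)+K<0$. The cap is geodesically convex, so it contains only one critical point, and the flow converges to it. A global maximiser has $V(m)\ge V(1)-K$, hence $m^p\ge1-K\varepsilon$. It is therefore this critical point, up to sign when $p$ is even. ∎

### C.2 Proof of Theorem 2

In this section $R,C,r,\mu,\Sigma,\Gamma$ and $g_\kappa$ refer to the pure flow. Proposition 6 gives $\Gamma(t)\to\kappa_c$, so $\mu$ and $\int_0^t\Sigma(t,s)\,ds$ are bounded. For $\kappa>\kappa_c$, the argument for (8), with $\delta\to0$, gives $g_\kappa(t)\ge ct^c$.

**The limit equation.** Fix $M$ and a time horizon $T$. As $N\to\infty$, both $\alpha$ and $m_*$ tend to zero. Let
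$$G(\sigma)=\nabla W(\sigma)-\langle\sigma,\nabla W(\sigma)\rangle\sigma.$$
Let $y_t$ solve $\dot y=G(y)$ from $\sigma(0)$, and let $J(t,s)$ be its linearised propagator. Both are independent of $\sigma^*$.

Consider the flow $\dot\sigma=G(\sigma)+\phi(t)(\sigma^*-m_N\sigma)$ for any continuous field $\phi$. On $\mathcal B$, Taylor's formula and Grönwall's inequality give, pathwise,
$$m_N(t)=\langle\sigma^*,y_t\rangle+(R_N\phi)(t)+O_T\big(\sup_{s\le t}|\phi(s)|^2\big),\tag{15}$$
where $R_N(t,s)=\langle\sigma^*,J(t,s)(\sigma^*-\langle\sigma^*,y_s\rangle y_s)\rangle$.

First take $\phi=\eta\varphi$ with $\varphi\ge0$ deterministic. By Grönwall's inequality, the vanishing matrix noise and initial overlap do not affect the limit. Lemma 4 then gives $m_N\to\eta R^\eta\varphi$, where the response $R^\eta$ in this field tends to $R$ as $\eta\to0$. Comparing with (15) yields $R_N\varphi\to R\varphi$ in probability. The kernels $R_N$ are uniformly bounded and Lipschitz on $\mathcal B$, so $R_N\to R$ uniformly, in probability.

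Next, $\sqrt N\langle\sigma^*,y_t\rangle$ converges in law to a centred Gaussian process $X$ with covariance $C$. Finite-dimensional convergence follows from Lemma 4 and independence. Tightness follows because $\dot y$ and $\ddot y$ are bounded on $\mathcal B$, which gives
$$\sup_{t\le T}\big(|\langle\sigma^*,y_t\rangle|+|\langle\sigma^*,\dot y_t\rangle|\big)=O_{\mathbb P}(N^{-1/2}).\tag{16}$$
By (2), we can write $X=r\zeta+Rh$. Here $\zeta$ is standard Gaussian and $h$ is an independent centred Gaussian process with covariance $C^k$.

Now use (15) with $\phi=f(m_N)$ and put $u_N=m_N/m_*$. On a Skorokhod coupling, Grönwall's inequality shows that $u_N$ converges to the solution of $u=X/M+R(\kappa u+u^k)$, locally uniformly before its blow-up time. Equivalently,
$$\dot u=(\kappa-\mu)u+\Sigma u+u^k+h/M,\qquad u(0)=\zeta/M.\tag{17}$$
The process $h$ has unit variance and $\mathbb E(h_t-h_s)^2\le K(t-s)^2$. Dudley's entropy bound gives $\mathbb E\sup_{t\le\exp M}|h_t|\le K\sqrt M$. So, as $M\to\infty$,
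$$\eta_M:=\big(|\zeta|+\sup_{t\le\exp M}|h_t|\big)/M\to0\quad\text{in probability}.$$

**Part (ii).** Choose $a>0$ and $t_0$ with $\Gamma>\kappa+a^{k-1}+a$ after time $t_0$. If $\eta_M$ is small, then $|u|<a$ on $[0,t_0]$. At a first later time with $|u|=a$, equation (17) would give $\frac d{dt}|u|\le-a^2+\eta_M<0$, which is impossible. So $|u|<a$ up to time $\exp M$, and $|m_N|=O(m_*)\to0$ on that interval.

**Part (i): blow-up.** Call $t$ a record time if $|u(t)|=\max_{s\le t}|u(s)|$. Suppose $\eta_M\le1$. For a large constant $U$, at every record time with $|u|\ge U$,
$$|\dot u-u^k|\le K|u|+1\le|u|^k/2.$$
When $|u|$ first reaches $U$ we have $u\dot u\ge0$, which forces $u^p>0$. From then on every time is a record time and $\frac d{dt}|u|\ge|u|^k/2$. So $u$ blows up within time $1$.

Choose $T=M^K$ with $g_\kappa(T)\ge M^2$.

- If $p$ is even, $u\mapsto u^k$ is increasing. Two solutions with the same $h$ and with $\zeta<\zeta'$ then differ at time $T$ by at least $(\zeta'-\zeta)g_\kappa(T)/M$, provided both exist. Given $h$, the values of $\zeta$ for which $|u|\le U$ on $[0,T]$ therefore lie in an interval of length $2U/M$. So $u$ blows up before $T+1$ with probability $1-o(1)$.
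- If $p$ is odd, $u^k\ge0$, so $u$ dominates the solution of (17) without that term. At time $T$, that solution is a centred Gaussian with standard deviation at least $M$. So $u$ blows up before $T+1$ with probability at least $1/2-o(1)$.

**Part (i): from blow-up to recovery.** Let $\pi(\sigma)$ be the normalised projection of $\sigma$ on $(\sigma^*)^\perp$. On $\{|m|\le1/2\}$ it is smooth with dimension-free bounds. Its differential annihilates $\sigma^*-m\sigma$, so the signal does not enter the equation for $\pi(\sigma(t))$. Grönwall's inequality for $\pi(\sigma(t))-\pi(y_t)$ gives
$$\|\sigma(t)-y_t\|\le K_T\sup_{s\le t}\big(|m_N(s)|+|\langle\sigma^*,y_s\rangle|\big)$$
for $t\le T+2$, until $|m_N|$ reaches $1/2$. Since $\dot m_N=\langle\sigma^*,G(\sigma)\rangle+(1-m_N^2)f(m_N)$, this bound and (16) give
$$\big|\dot u_N-(1-m_N^2)u_N^k\big|\le K_T\sup_{s\le t}|u_N(s)|+O_{\mathbb P}(1).$$
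Outside an event of arbitrarily small probability, the record argument therefore applies to $u_N$, with a level $U'$ independent of $N$. If $u$ blows up before $T+1$, then $|u_N|$ reaches $U'$ by that time for large $N$. Hence $\mathcal T\le T+2$, and Lemma 7 completes the proof. ∎
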